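\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\TP}{\widetilde{P}}
\newcommand{\Dtv}[2]{D_{\mathsf{TV}}(#1 \Vert #2)}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\rt}{\mathsf{root}}

\title{Tree-Shaped Probabilistic Circuits of Known Structure\\
Are Efficiently PAC Learnable with Conditional Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

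\begin{document}
\maketitle

\begin{abstract}
A deterministic probabilistic circuit (PC) of known structure can be learned by counting. Without determinism, polynomially many samples still suffice, but a polynomial-time learner would solve parity with noise, even for tree-shaped circuits. In this paper, we prove that conditional queries remove this obstacle for all tree-shaped PCs. Our algorithm is given a smooth and decomposable tree structure of size $S$ over $n$ Boolean variables. The target is any distribution with that structure, and the algorithm may sample from it conditioned on partial assignments of its choice. In time $\poly(S,1/\epsilon,\log(1/\delta))$, and with probability $1-\delta$, it returns a distribution within total variation distance $\epsilon$ of the target. We assume nothing about the depth, the parameters, or their identifiability. Different branches may partition the variables differently, so the target can have exponential rank in every variable order, where query algorithms for hidden Markov models do not apply. The learner is improper: it returns an autoregressive model that can be evaluated and sampled without further queries. Lastly, dropping the tree assumption, we learn every smooth and decomposable PC of known structure from the same queries in time $S^{O(\log n)}\poly(1/\epsilon,\log(1/\delta))$.
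\end{abstract}

\section{Introduction}
Probabilistic circuits (PCs) build distributions from mixtures and factorizations in a way that keeps inference tractable \citep{choi2020,poon2011}. Much of their expressive power comes from \emph{non-deterministic} sum nodes, whose children overlap. These nodes also make learning difficult, since a sample no longer reveals which child produced it. When can such a circuit be learned in time polynomial in its size?

The statistical side of this question has a positive answer. \citet{adenali2020} gave a nearly linear sample bound for tree-shaped PCs, the class produced by recursive structure learners such as that of \citet{gens2013}. \citet{leland2026} proved that deterministic PCs of known structure are efficiently probably approximately correct (PAC) learnable. For non-deterministic PCs they gave a learner that enumerates exponentially many latent completions, and left efficient learnability open. From independent samples alone, the obstacle is parity with noise \citep{kearns1994,mossel2005}.

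Learning theory often overcomes such obstacles with queries, as for automata \citep{angluin1987} and DNF formulas under the uniform distribution \citep{jackson1997}. For distributions, the natural query asks for a sample given some evidence. \citet{kakade2023} introduced this approach for hidden Markov models, and \citet{liu2024} showed that conditioning on prefixes suffices to learn, in polynomial time, every distribution of polynomial rank in the given variable order. \citet{blanc2023} used conditioning on arbitrary variables to learn distributions described by shallow decision trees. Neither result covers tree-shaped PCs. Each branch of a PC may group the variables in its own way, and then there need not be any order in which the distribution has low rank. To the best of our knowledge, no polynomial-time learner was known even for mixtures of $k$ Markov chains that follow $k$ given orders, when $k$ is part of the input.

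We prove that \emph{every tree-shaped PC of known structure is learnable in polynomial time from conditional queries} (Theorem~\ref{thm:main}, Section~\ref{sec:upper}). The result is for the realizable setting, the learner is improper, and it conditions on arbitrary sets of variables rather than only on prefixes. It requires no separation, full-rank, or bounded-depth condition. Before proving it, we check that the parity obstacle applies to this very class, so that independent samples alone are not enough if parity with noise is hard (Proposition~\ref{prop:lpn}, Section~\ref{sec:lower}). We then derive a polynomial-time learner for mixtures of latent tree models with boundedly many states on different given trees, and a quasi-polynomial-time learner for all smooth and decomposable PCs of known structure (Corollaries~\ref{cor:mix} and~\ref{cor:dag}, Section~\ref{sec:relax}).

\section{Preliminaries}\label{sec:prelim}
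\subsection{Learning with Conditional Queries}
Let $P$ be the distribution of Boolean variables $X_1,\dots,X_n$. We measure error by $\Dtv{\hat P}{P}=\frac12\sum_x|\hat P(x)-P(x)|$, which also bounds the squared Hellinger distance. Arithmetic operations on real numbers have unit cost.

\begin{definition}[Conditional Query \citep{canonne2015,bhattacharyya2018}]
A conditional query specifies an assignment $z$ to any subset of the variables and returns an independent sample from $P(\cdot\mid z)$. If $P(z)=0$, it returns a uniformly random completion of $z$ (any other fixed distribution would do).
\end{definition}

Conditional samples give exact access to slightly perturbed versions of all conditional marginals. A similar device is used by \citet{liu2024}.

\begin{lemma}[Simulated Densities]\label{lem:table}
Let $\xi\in(0,1/2]$. There is a random family of distributions $\TP(X_A\mid z)$, one for each set $A\subseteq[n]$ and each assignment $z$ to variables outside $A$, that can be evaluated and sampled exactly with $\poly(n,1/\xi,\log(1/\delta))$ time and queries per call. With probability $1-\delta$, for all $A$ and all $z$ with $P(z)>0$,
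\[
\TP(X_A\mid z)\ \ge\ (1-\xi)\,P(X_A\mid z)\qquad\text{pointwise.}
\]
\end{lemma}
The proof is in the Appendix. The inequality implies that the two distributions are within $2\xi$ in $\ell_1$.

For functions on the same variables and a distribution $\mu$, we write
\[
\ip{R}{f}=\sum_x R(x)f(x),\qquad \|R\|_\mu^2=\sum_x\mu(x)R(x)^2,\qquad \|f\|_{1/\mu}^2=\sum_x \frac{f(x)^2}{\mu(x)},
\]
with $0/0=0$. Then $|\ip Rf|\le\|R\|_\mu\|f\|_{1/\mu}$. We think of $R$ as a test function and of $f$ as a signed measure. We write $f\otimes g$ for the product of functions on disjoint variables, $|a|$ for the Euclidean norm of a vector, and $\clip_L$ for truncation to $[-L,L]$.

\subsection{Probabilistic Circuits}
\begin{definition}[Probabilistic Circuits]
A \emph{structure} $\G$ is a rooted directed acyclic graph of leaves, product nodes, and sum nodes. A leaf computes an indicator $\I[x_i=0]$ or $\I[x_i=1]$. A product node multiplies its children, and a sum node takes a convex combination of them, whose weights are the parameters. The \emph{scope} $\phi(v)$ of a node is the set of variables below it. We always assume \emph{smoothness} (the children of a sum have equal scopes) and \emph{decomposability} (the children of a product have disjoint scopes). Each node then computes a distribution $P_v$ on its scope. We write $\C_\G$ for the set of distributions computed at the root as the parameters vary. The structure is \emph{tree-shaped} if every node has at most one parent.
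\end{definition}

The size $S$ counts nodes and edges, since the learner has to read them. A circuit with arbitrary nonnegative weights whose root sums to one also lies in $\C_\G$: divide each node by its total mass, and give nodes of mass zero arbitrary weights. A \emph{signed circuit} is a smooth and decomposable circuit with arbitrary real weights.

We use the classical balancing of formulas in the following form, proved in the Appendix.

\begin{lemma}[Balancing \citep{brent1974}]\label{lem:brent}
From a tree-shaped structure $\G$ of size $S$, one can compute in polynomial time a tree-shaped structure $\T$ of height $O(\log S)$, in which every internal node has two children, such that $\C_\G\subseteq\C_\T$.
\end{lemma}

\section{Lower Bounds for Learning PCs}\label{sec:lower}
This section explains why neither independent samples nor low-rank methods are enough for tree-shaped PCs. Both observations adapt known constructions. The first is the tree version of the reductions of \citet{kearns1994} and \citet{mossel2005}. In \emph{learning parity with noise} (LPN), one must recover $s\in\{0,1\}^m$ from independent pairs $(x,y)$, where $x$ is uniform and $y$ equals $s\cdot x \bmod 2$ with probability $7/8$.

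\begin{proposition}[Hardness without Queries]\label{prop:lpn}
Unless LPN can be solved in polynomial time, no polynomial-time algorithm, given a tree-shaped $\G$ and independent samples from $P\in\C_\G$, outputs with probability $2/3$ an efficiently evaluable $\hat P$ with $\Dtv{\hat P}{P}\le 1/20$.
\end{proposition}
\begin{proof}
For an interval $I\subseteq[m]$ and a bit $b$, let $F_I^b(x_I)=2^{-|I|}\,\I[s_I\cdot x_I\equiv b]$. If $|I|=1$, this is a nonnegative combination of the two indicators. If $I$ has halves $I_1,I_2$, then $F_I^b=F_{I_1}^0\otimes F_{I_2}^{b}+F_{I_1}^1\otimes F_{I_2}^{1-b}$. Hence the law of $(x,y)$, which is $\sum_bF_{[m]}^b(x)\Pr[y\mid b]$, has a tree-shaped structure of size $O(m^2)$ that does not depend on $s$.

Let $h(x)$ be a label maximizing $\hat P(x,\cdot)$. Each $x$ with $h(x)\not\equiv s\cdot x$ contributes at least $\frac34 2^{-m}$ to $\|\hat P-P\|_1\le 1/10$, so $h$ errs on at most a $2/15$ fraction of inputs. If $x$ is uniform and $x'$ is $x$ with bit $i$ flipped, then $h(x)\oplus h(x')=s_i$ with probability at least $11/15$. Majority votes recover $s$.
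\end{proof}

The second observation is in the spirit of the separation between structured and unstructured decomposability \citep{pipatsrisawat2008}. For even $m$, partition the edges of the complete graph on $Y_1,\dots,Y_m$ into $m-1$ perfect matchings. Choose a matching at random, record its index in $\lceil\log_2 m\rceil$ extra variables, and give each matched pair a common uniform bit. This is a tree-shaped PC of size $O(m^2)$. In any variable order, some prefix contains half of the $Y_i$, and at least $m/4$ edges of some matching leave that prefix. Fixing the index of this matching shows that the prefix-by-suffix probability matrix has rank at least $2^{m/4}$.

\section{A Polynomial-Time Learner}\label{sec:upper}
We next show that conditional queries make every tree-shaped structure efficiently learnable.

\begin{theorem}[Upper Bound]\label{thm:main}
There is an algorithm that takes a tree-shaped structure $\G$ of size $S$, numbers $\epsilon,\delta\in(0,1)$, and conditional query access to any $P\in\C_\G$. It runs in time $\poly(S,1/\epsilon,\log(1/\delta))$ and outputs a distribution $\hat P$ such that
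\[
\Pr\big[\Dtv{\hat P}{P}\le\epsilon\big]\ \ge\ 1-\delta .
\]
The distribution $\hat P$ can be evaluated and sampled in time $\poly(S,1/\epsilon)$ with no access to $P$.
\end{theorem}

The theorem follows from the next proposition, applied to each prefix of the variables. Let $\pi$ be the distribution obtained from $P$ by replacing $X_n$ with an independent uniform bit.

\begin{proposition}[Learning an Evaluator]\label{prop:eval}
In the setting of Theorem~\ref{thm:main}, let $\gamma\in(0,1)$. In time $\poly(S,1/\gamma,\log(1/\delta))$ one can compute a signed circuit $F$ of size $\poly(S,1/\gamma)$ such that, with probability $1-\delta$, there is a set $E\subseteq\{0,1\}^n$ with
\[
\pi(E)\le\gamma\qquad\text{and}\qquad\sum_{x\notin E}|F(x)-P(x)|\le\gamma .
\]
\end{proposition}

We begin with an outline. The node distributions $P_v$ are in general not identifiable, so we do not try to recover them. Each node instead keeps a growing list of \emph{features}. In each round, a node receives a test function and fits it using its own features and those of its children. It keeps the fitted part as a new feature and passes the residual down. At the root, the test is the density of $P$. While the residual at the root is large, some new feature brings the span at some node closer to the unknown $P_v$. This can happen only polynomially often.

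The difficulty is the loss at product nodes. To pass a test to one child, we fix the variables of its sibling at random from a reference distribution. The signal then shrinks by the norm of the sibling's distribution relative to that reference. If the references are the marginals of $P$, this factor can be polynomial at each of $\Theta(\log S)$ levels, and the product is superpolynomial. Our key observation is that \emph{a sibling of large norm is informative}. Conditioning $P$ on a suitable assignment to the sibling makes the current branch more likely, by a factor polynomially related to that norm. Probabilities cannot exceed one, so along any path of non-negligible weight these factors multiply to a polynomial.

Several ingredients are borrowed. Progress is measured by an energy argument as in weak regularity \citep{frieze1999}. Errors are split across a product as in the hierarchical singular value decomposition \citep{grasedyck2010}. We use length-squared sampling \citep{frieze2004} and regression with a matching loss \citep{auer1995}. Charging conditioning steps to a bounded amount of information is reminiscent of correlation rounding \citep{barak2011}.

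\paragraph{Parameters.}
By Lemma~\ref{lem:brent}, we may replace $\G$ by a binary tree $\T$ with $N$ nodes and height $D=O(\log S)$. If $\T$ is a single leaf there is nothing to learn. Otherwise set
\begin{gather*}
\eta=\frac{\gamma^2}{1000},\qquad w_0=\frac{\eta^2}{32N},\qquad \Lambda=\frac{2^D}{w_0},\qquad K=8\Lambda,\qquad \Gamma=600^D\Lambda^5,\\
T=\Big\lceil\frac{6\Gamma^2N^2K}{\eta^2}\Big\rceil,\qquad \zeta=\frac{\eta}{4\Gamma NK},\qquad N'=36^{D+1}\Lambda^4,\qquad L=4\sqrt{N'T/\gamma}.
\end{gather*}
All of these and their inverses are at most $\poly(S,1/\gamma)$. We apply Lemma~\ref{lem:table} with $\xi=\eta^2/64$ and failure probability $\delta/3$, and from now on fix a family $\TP$ satisfying its conclusion.

For the analysis, fix parameters for $\T$ that compute $P$. Let $w_v$ be the product of the sum weights on the path from the root to $v$. Call $v$ \emph{heavy} if $w_v\ge w_0$ and \emph{light} otherwise. Let $f_v$ be the function computed at $v$ when all light nodes are replaced by zero, so $0\le f_v\le P_v$. Lost mass is averaged at sums and is subadditive at products. The mass lost at the root is therefore at most the sum of $w_v$ over the topmost light nodes, which is at most $Nw_0$. Writing $\TP$ also for the simulated joint distribution, we get
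\begin{equation}\label{eq:prune}
\|\TP-P\|_1\le \eta^2/32,\qquad \|\TP-f_{\rt}\|_1\le\eta^2/16 .
\end{equation}

\subsection{Reference Distributions}
The learner does not know which assignments are informative, so it tries several. It builds a random tree of \emph{copies} of the nodes of $\T$. A copy $u$ of $v$ carries an assignment $z_u$ to all variables outside $\phi(v)$, and a \emph{level} $\rho_u\in\{1,2,4,\dots\}$. Its \emph{load} $\ell_u$ is the product of the levels on the path from the root to $u$, inclusive. We write $h_u$ for its depth and put
\[
\nu_u=P(X_{\phi(v)}\mid z_u).
\]
The root copy has the empty assignment and level $1$. Let $u$ be a copy of a node $v$ with children $v_1,v_2$.
\begin{itemize}[itemsep=2pt]
\item If $v$ is a sum, the children of $u$ are two copies of $v_1$ and two copies of $v_2$. All four have level $1$ and assignment $z_u$.
\item If $v$ is a product, then for each $j\in\{1,2\}$ and each $\rho\in\{1,2,4,\dots\}$ with $\rho\ell_u\le\Lambda$, the children of $u$ include $9\rho^3$ copies of $v_j$ of level $\rho$. Each has assignment $(z_u,y)$, where the \emph{anchor} $y$ is drawn independently from the marginal of $\nu_u$ on $\phi(v_{3-j})$.
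\end{itemize}
Each anchor costs one query, and $P(z_u)>0$ for every copy. The children $u'$ of any copy satisfy $\sum_{u'}\rho_{u'}^{-4}\le 36$. Thus $\sum_u\ell_u^{-4}\le36^h$ over the copies of depth $h$. Since all loads are at most $\Lambda$, there are at most $N'$ copies.

The following lemma identifies the level that works.

\begin{lemma}[Choice of Level]\label{lem:level}
Let $Q$ and $\nu$ be distributions on a finite set, with $Q$ supported on the support of $\nu$, and let $r=Q/\nu$. There is $\rho=\rho(Q,\nu)\in\{1,2,4,\dots\}$ such that
\[
\Pr_{y\sim\nu}\big[r(y)\ge\rho/2\big]\ge\frac1{3\rho^3}\qquad\text{and}\qquad\|Q\|_{1/\nu}^2\le2\rho .
\]
\end{lemma}
\begin{proof}
For $t\in\{1,2,4,\dots\}$, let $q_t=\Pr_\nu[r\ge t/2]$. Splitting by the intervals $[t/2,t)$ gives $1=\E_\nu r\le\frac12+\sum_t tq_t$. Since $\sum_t 1/(3t^2)=4/9<1/2$, some $t$ has $q_t\ge1/(3t^3)$. Let $\rho$ be the largest such $t$. Then
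\[
\|Q\|_{1/\nu}^2=\E_\nu r^2\le\rho\,\E_\nu r+\sum_{t\ge2\rho}t^2q_t\le\rho+\sum_{t\ge 2\rho}\frac1{3t}\le2\rho. \qedhere
\]
\end{proof}

Call a copy $u$ of a heavy node $v$ \emph{valid} if
\begin{equation}\label{eq:valid}
P_v\ \le\ \frac{2^{h_u}}{w_v\ell_u}\,\nu_u\qquad\text{pointwise.}
\end{equation}
The root copy is valid. For a valid copy $u$ of a product node, let $\nu_{u,j}$ be the marginal of $\nu_u$ on $\phi(v_j)$, and let $\rho_j^*=\rho(P_{v_j},\nu_{u,j})$. This is defined because of \eqref{eq:valid}.

\begin{definition}[Complete Copy]
A valid copy $u$ of $v$ is \emph{complete} if one of the following holds.
\begin{enumerate}[noitemsep]
\item $v$ is a leaf.
\item $v$ is a sum, and each heavy child of $v$ has a complete copy among the children of $u$.
\item $v$ is a product, and the children of $u$ include a complete copy of $v_1$ of level $\rho_2^*$ and a complete copy of $v_2$ of level $\rho_1^*$.
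\end{enumerate}
\end{definition}

\begin{lemma}[Amortized Conditioning]\label{lem:complete}
The root copy is complete with probability at least $3/4$.
\end{lemma}
\begin{proof}
We show, by induction from the leaves, that any valid copy $u$ is incomplete with probability at most $1/4$ over the anchors drawn below it.

Suppose $v$ is a sum with weights $\theta_1,\theta_2$. Since $\theta_jP_{v_j}\le P_v$ and $w_{v_j}=\theta_jw_v$, both copies of each heavy child are valid. Their subtrees are independent, so the failure probability is at most $2\cdot(1/4)^2$.

Suppose $v$ is a product, and let $\rho=\rho_2^*$. Call $y$ \emph{informative} if $P_{v_2}(y)\ge\frac\rho2\,\nu_{u,2}(y)>0$. For such $y$, dividing \eqref{eq:valid} by $P_{v_2}(y)$ gives
\[
P_{v_1}(x)\ \le\ \frac{2^{h_u}}{w_v\ell_u}\cdot\frac{\nu_{u,2}(y)}{P_{v_2}(y)}\cdot\nu_u(x\mid y)\ \le\ \frac{2^{h_u+1}}{w_{v_1}\,\rho\ell_u}\,\nu_u(x\mid y).
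\]
Informative assignments exist by Lemma~\ref{lem:level}. Summing over $x$ therefore shows $\rho\ell_u\le2^{h_u+1}/w_{v_1}\le\Lambda$, so the copies of $v_1$ of level $\rho$ were created. The same display shows that such a copy is valid if its anchor is informative. Hence each of these $9\rho^3$ copies is complete with probability at least $\frac1{3\rho^3}\cdot\frac34$, independently. All of them fail with probability at most $e^{-9/4}$. The same holds for $v_2$, and $2e^{-9/4}<1/4$.
\end{proof}

We now attach a \emph{reference distribution} $\mu_u$ to every copy, from the leaves up. Let $u$ have scope $A$ and parent $p$, where $p=u$ at the root. Let $\widetilde\pi_A$ be $\TP(X_{A\setminus\{n\}})$, multiplied by a uniform bit for $X_n$ if $n\in A$. Define
\[
\mu_u=\tfrac14\Big(\TP(X_A\mid z_u)+\TP(X_A\mid z_p)+\widetilde\pi_A+\lambda_u\Big).
\]
At a leaf, $\lambda_u$ is uniform. At a sum, it is the average of the references of the four children. At a product, $\lambda_u=\omega_{u,1}\otimes\omega_{u,2}$, where $\omega_{u,j}$ is the mixture of the references $\mu_{u'}$ of the child copies of $v_j$, with weights proportional to $\rho_{u'}^{-4}$.

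All references are positive, and they can be evaluated and sampled exactly in polynomial time. Lemma~\ref{lem:table} and the choice of weights give
\begin{align}
&\mu_u\ge\tfrac18\nu_u,\quad \mu_u\ge\tfrac18\pi(X_A) &&\text{for every copy $u$,}\label{eq:ref1}\\
&\mu_{u'}\le16\mu_u &&\text{for a child $u'$ of a sum copy $u$.}\label{eq:ref2}
\end{align}
For a product copy $u$ and a child $u'$ that is a copy of $v_j$, they give
\begin{equation}\label{eq:ref3}
\mu_{u'}\ge\tfrac18\nu_{u,j},\qquad \omega_{u,j}\ge\tfrac18\nu_{u,j},\qquad \mu_{u'}\le18\rho_{u'}^4\,\omega_{u,j},\qquad \omega_{u,1}\otimes\omega_{u,2}\le4\mu_u .
\end{equation}

\subsection{The Learning Algorithm}
Repeated products of features could have heavy tails, which would defeat estimation by sampling. We avoid this by fitting each test with a clipped linear combination.

\begin{lemma}[Clipped Regression]\label{lem:regress}
Let $\mu$ be a positive distribution that can be evaluated and sampled, let $M,L_0\ge1$, and let $\zeta\le1/2$. Let $g_1,\dots,g_m$ and $R$ be evaluable functions with $|g_i|\le M\mu$, $|R|\le L_0$, and $\|R\|_\mu\le1$. Using $\poly(m,M,L_0,1/\zeta,\log(1/\delta'))$ operations and calls, one can find $c\in\mathbb R^m$ such that, with probability $1-\delta'$, the functions $\psi=\clip_{L_0}\big(\sum_ic_ig_i/\mu\big)$ and $R'=R-\psi$ satisfy
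\[
\text{(a)}\ \ \sum_i\ip{R'}{g_i}^2\le\zeta^2,\qquad
\text{(b)}\ \ \E_\mu[R'\psi]\ge-\zeta,\qquad
\text{(c)}\ \ \|\psi\|_\mu^2+\|R'\|_\mu^2\le2 .
\]
\end{lemma}
The proof, in the Appendix, minimizes a strongly convex loss.

Each copy $u$ holds a list of features, which are real functions on its scope. A leaf copy holds the two functions $\sqrt{\mu_u(a)}\,\I[x=a]$ for $a\in\{0,1\}$, and its list never changes. The other lists start empty. The \emph{atoms} of an internal copy $u$ are its own features together with
\begin{itemize}[noitemsep]
\item at a sum, all features of its children;
\item at a product, all functions $g_1\otimes g_2$, where $g_j$ is a feature of some child copy of $v_j$.
\end{itemize}

A \emph{trial} draws a fresh tree of copies and runs $T$ rounds. Each round gives the root the test
\[
R_{\rt}=\frac{\TP}{4\mu_{\rt}}\in[0,1]
\]
and then visits the internal copies from the top down. At a copy $u$ with test $R_u$, it does the following.
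\begin{enumerate}[itemsep=2pt]
\item Apply Lemma~\ref{lem:regress} to $R_u$ and the atoms of $u$, with reference $\mu_u$ and $L_0=2^{h_u}L$. This gives $\psi_u$ and $R'_u=R_u-\psi_u$.
\item At a sum, give every child the test $R'_u/6$.
\item At a product, do the following for every child $u'$, say a copy of $v_j$. For an assignment $y$ to $\phi(v_{3-j})$, let
\[
s(y)=1+\|R'_u(\cdot,y)\|_{\mu_{u'}}^2 .
\]
Draw $y$ with probability proportional to $\omega_{u,3-j}(y)\,s(y)$. Compute an estimate $\hat s\in[s(y),2s(y)]$, and give $u'$ the test $R'_u(\cdot,y)/\sqrt{\hat s}$.
\end{enumerate}
At the end of the round, every internal copy appends the feature $\mu_u\psi_u$ to its list. We then estimate $\|R'_{\rt}\|_{\mu_{\rt}}^2$ to within $\eta$, and \emph{accept} if the estimate is at most $9\eta$.

On acceptance, we form the \emph{linear version} of each feature by omitting every clipping operation in its construction. The references then cancel: $\mu_u\clip(\sum_ic_ig_i/\mu_u)$ becomes $\sum_ic_ig_i$, with each atom replaced by its own linear version. The linear versions form a signed circuit that makes no reference to $P$. We output $F$, four times the linear version of the newest root feature. The algorithm runs at most $\lceil\log_2(3/\delta)\rceil$ trials and outputs zero if none accepts.

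\paragraph{Implementation.}
By induction down the tree, every test satisfies $|R_u|\le2^{h_u}L$ and $\|R_u\|_{\mu_u}\le1$. Indeed, $|R'_u|\le2^{h_u+1}L$. The norm bound follows from (c) and \eqref{eq:ref2} at a sum, and from the choice of $\hat s$ at a product. Every feature of $u$ is bounded in absolute value by $2^DL\mu_u$. By \eqref{eq:ref2} and \eqref{eq:ref3}, every atom is bounded by $M\mu_u$ with $M=4(18\Lambda^42^DL)^2$. Thus Lemma~\ref{lem:regress} always applies with polynomial parameters.

A trial has at most $N'T$ features. All features at and below a copy can be evaluated at a given point in one pass, in order of creation. Evaluating a test requires one evaluation of $\psi_p$ for each ancestor $p$, and one of $R_{\rt}$. To draw $y$ in Step~3, draw $(x,y)\sim\mu_{u'}\otimes\omega_{u,3-j}$ and keep it with probability $(1+R'_u(x,y)^2)/(1+4^{D+1}L^2)$, repeating until success. The remaining estimates are averages of polynomially bounded functions.

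We stop each rejection sampler after polynomially many attempts. By Hoeffding's inequality and a union bound, time $\poly(S,1/\gamma,\log(1/\delta))$ suffices to ensure that, with probability $1-\delta/3$, no regression, estimate, or sampler fails. We may therefore analyze the \emph{ideal run}, in which a failed regression or estimate is replaced by a correct one and samplers are never stopped.

\subsection{Analysis}
\begin{lemma}[Progress]\label{lem:progress}
Fix a tree of copies whose root is complete. The ideal run of the trial accepts with probability at least $7/8$.
\end{lemma}
\begin{proof}
Following the definition of completeness from the root, select one complete copy of every heavy node. Call these the \emph{witnesses}. There are at most $N$ of them, and the algorithm does not need to know them. For a witness $u$ of $v$, write $f_u=f_v$. By \eqref{eq:valid} and \eqref{eq:ref1}, $f_u\le P_v\le K\mu_u$, so $\|f_u\|_{1/\mu_u}^2\le K$. We let the trial continue for all $T$ rounds even if it accepts earlier.

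\medskip\noindent\emph{Step 1: the potential.}
For an internal witness $u$ with current features $g_1,g_2,\dots$, define
\[
\Psi_u=\min_a\ \Big\|f_u-\sum_ia_ig_i\Big\|_{1/\mu_u}^2+|a|^2 .
\]
Let $a_u$ be the minimizer, let $\bar f_u=\sum_i(a_u)_ig_i$, and let $e_u=f_u-\bar f_u$. At a leaf the two features are an orthonormal basis for $\|\cdot\|_{1/\mu_u}$. There we let $\bar f_u=f_u$ and $e_u=0$, with $a_u$ the coefficients of $f_u$. In both cases (comparing with $a=0$ in the first),
\begin{equation}\label{eq:approx}
|a_u|\le\sqrt K,\qquad\|\bar f_u\|_{1/\mu_u}\le2\|f_u\|_{1/\mu_u}.
\end{equation}
The total potential $\sum_u\Psi_u$ is nonnegative and starts at no more than $NK$.

Fix the state at the start of a round. This fixes all $e_u$ and $\bar f_u$. For a random variable $Y$, write $[Y]=(\E Y^2)^{1/2}$, where the expectation is over this round only. For internal witnesses put
\[
\alpha_u=\big[\ip{\psi_u}{e_u}\big],\qquad\beta_u=\big[\ip{R'_u}{f_u}\big],\qquad\sigma_u=\big[\ip{R_u}{e_u}\big],
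\]
and put $\sigma_u=0$ at leaves. Giving the new feature $\mu_u\psi_u$ a coefficient $t$ changes the objective defining $\Psi_u$ by $-2t\ip{\psi_u}{e_u}+t^2(\|\psi_u\|_{\mu_u}^2+1)$. By (c), the best $t$ lowers it by at least $\ip{\psi_u}{e_u}^2/3$. Hence
\begin{equation}\label{eq:drop}
\text{the expected decrease of the total potential in the round is at least }\tfrac13\textstyle\sum_u\alpha_u^2 .
\end{equation}

\medskip\noindent\emph{Step 2: passing a test through a node.}
We claim that every internal witness $u$ satisfies
\begin{equation}\label{eq:rec}
\sigma_u\le\alpha_u+\beta_u+\zeta K,\qquad\qquad\beta_u\le\zeta K+\sum_{u'}600\,\rho_{u'}^5\,\sigma_{u'},
\end{equation}
where $u'$ ranges over the children of $u$ that are witnesses. For the first inequality, write
\[
\ip{R_u}{e_u}=\ip{\psi_u}{e_u}+\ip{R'_u}{f_u}-\ip{R'_u}{\bar f_u}.
\]
The function $\bar f_u$ is a combination of atoms with coefficient norm at most $\sqrt K$, so the last term is at most $\zeta K$ in absolute value by (a).

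For the second inequality, first suppose $u$ is a sum copy. Then $f_u=\sum_j\theta_j(\bar f_{u_j}+e_{u_j})$ over its witness children $u_j$. By (a), the terms $\bar f_{u_j}$ contribute at most $\zeta K$ to $|\ip{R'_u}{f_u}|$. Also $\ip{R'_u}{e_{u_j}}=6\ip{R_{u_j}}{e_{u_j}}$, which proves the inequality in this case.

Now suppose $u$ is a product copy with witness children $u_1,u_2$. Abbreviate $f_j=f_{u_j}$, and likewise $\bar f_j$, $e_j$, and $\omega_j=\omega_{u,j}$. Recall that $u_1$ has level $\rho_2^*$ and $u_2$ has level $\rho_1^*$. By symmetry, assume $\rho_1^*\le\rho_2^*$. We expand in the following order:
\begin{equation}\label{eq:split}
f_1\otimes f_2=f_1\otimes e_2+e_1\otimes\bar f_2+\bar f_1\otimes\bar f_2 .
\end{equation}
The last term is a combination of atoms with coefficient norm $|a_{u_1}||a_{u_2}|\le K$, so its pairing with $R'_u$ is at most $\zeta K$ in absolute value. By Lemma~\ref{lem:level} and \eqref{eq:ref3}, both $\|f_j\|^2_{1/\omega_j}$ and $\|f_j\|^2_{1/\mu_{u_j}}$ are at most $16\rho_j^*$. With \eqref{eq:ref3} and \eqref{eq:approx}, this gives
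\[
\|f_1\|_{1/\omega_1}^2\le16\rho_1^*,\qquad\quad
\|\bar f_2\|_{1/\omega_2}^2\le18(\rho_1^*)^4\,\|\bar f_2\|_{1/\mu_{u_2}}^2\le18(\rho_1^*)^4\cdot64\rho_2^*\le1152(\rho_2^*)^5 .
\]
So each of the first two terms of \eqref{eq:split} is the product of some $e_j$ with a function $g$ on the other scope satisfying $\|g\|_{1/\omega}^2\le1152\rho^5$, where $\omega=\omega_{3-j}$ and \emph{$\rho$ is the level of $u_j$}. The order of the expansion was chosen to make this true for both terms.

Consider one such term, and condition on $R'_u$. In Step~3 of the algorithm for the child $u_j$, the normalizing constant satisfies
\[
Z=\sum_y\omega(y)s(y)=1+\|R'_u\|^2_{\mu_{u_j}\otimes\omega}\le1+72\rho^4\|R'_u\|_{\mu_u}^2\le145\rho^4 ,
\]
by \eqref{eq:ref3} and (c). Since $\hat s\le2s(y)$,
\[
\E\big[\ip{R_{u_j}}{e_j}^2\,\big|\,R'_u\big]\ \ge\ \frac1{2Z}\sum_y\omega(y)\,\ip{R'_u(\cdot,y)}{e_j}^2 .
\]
The Cauchy--Schwarz inequality in $y$ now gives
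\[
\ip{R'_u}{e_j\otimes g}^2\ \le\ \|g\|_{1/\omega}^2\sum_y\omega(y)\ip{R'_u(\cdot,y)}{e_j}^2\ \le\ 1152\cdot290\,\rho^9\ \E\big[\ip{R_{u_j}}{e_j}^2\,\big|\,R'_u\big].
\]
As $1152\cdot290<600^2$, taking expectations yields $[\ip{R'_u}{e_j\otimes g}]\le600\rho^5\sigma_{u_j}$. The triangle inequality for $[\,\cdot\,]$ completes the proof of \eqref{eq:rec}.

\medskip\noindent\emph{Step 3: the losses multiply to a polynomial.}
Unrolling \eqref{eq:rec}, the factors on the path to a witness $u$ multiply to $600^{h_u}\ell_u^5\le\Gamma$. Thus
\[
\beta_{\rt}\ \le\ \Gamma\sum_u(\alpha_u+2\zeta K)\ \le\ \Gamma\Big(N\sum_u\alpha_u^2\Big)^{1/2}+\frac\eta2 .
\]
Now take expectations over the whole trial. By \eqref{eq:drop}, some round $t\le T$ has $\E\sum_u\alpha_u^2\le3NK/T\le\eta^2/(2\Gamma^2N)$. In that round, Jensen's inequality gives
\begin{equation}\label{eq:small}
\E\,\big|\ip{R'_{\rt}}{f_{\rt}}\big|\ \le\ \E\,\beta_{\rt}\ \le\ 2\eta .
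\end{equation}

\medskip\noindent\emph{Step 4: the residual at the root.}
Drop the subscript $\rt$. Since $\TP=4\mu R=4\mu(R'+\psi)$, property (b) gives $\ip{R'}{\TP}\ge4(\|R'\|_\mu^2-\zeta)$. Both $\TP$ and $f$ lie between $0$ and $8\mu$, so \eqref{eq:prune} gives $\|\TP-f\|_{1/\mu}^2\le8\|\TP-f\|_1\le\eta^2/2$. With (c), we obtain $|\ip{R'}{\TP-f}|\le\eta$. Therefore
\[
\|R'\|_\mu^2\ \le\ \tfrac14|\ip{R'}{f}|+\tfrac\eta4+\zeta .
\]
By \eqref{eq:small} and $\zeta\le\eta/4$, in round $t$ we have $\E\|R'\|_\mu^2\le\eta$. By Markov's inequality, $\|R'\|_\mu^2\le8\eta$ with probability at least $7/8$. In that event the trial accepts in round $t$ or earlier.
\end{proof}

It remains to check that the output is accurate once the clipping has been removed.

\begin{proof}[Proof of Proposition~\ref{prop:eval}]
By Lemmas~\ref{lem:complete} and~\ref{lem:progress}, each ideal trial accepts with probability at least $\frac34\cdot\frac78>\frac12$. So some trial accepts with probability at least $1-\delta/3$. Adding the failure probabilities of Lemma~\ref{lem:table} and of the implementation gives a total of at most $\delta$.

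Consider any accepting ideal trial, whether or not its root is complete. Let $g=\mu_{\rt}\psi_{\rt}$ be the newest root feature. Acceptance implies $\|R'_{\rt}\|_{\mu_{\rt}}^2\le10\eta$, so
\[
\|4g-P\|_1\ \le\ 4\,\E_{\mu_{\rt}}|R'_{\rt}|+\|\TP-P\|_1\ \le\ 4\sqrt{10\eta}+\eta^2/32\ \le\ \gamma .
\]
Let $E$ be the set of $x$ such that, for some feature created in this trial, the clipping in its definition is active at the restriction of $x$ to its scope. For one feature $\mu_u\psi_u$, this requires $|\psi_u|\ge L$. By (c), that event has $\mu_u$-probability at most $2/L^2$. By \eqref{eq:ref1}, it has $\pi$-probability at most $16/L^2$. Hence $\pi(E)\le16N'T/L^2=\gamma$.

If $x\notin E$, induction on the order of creation shows that every feature equals its linear version at $x$. In particular $F(x)=4g(x)$, and so $\sum_{x\notin E}|F(x)-P(x)|\le\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
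For each $t\le n$, the marginal of $P$ on $X_1,\dots,X_t$ has a known tree-shaped structure, obtained by deleting the nodes whose scopes contain none of these variables. Conditional queries to it are answered by queries to $P$. Apply Proposition~\ref{prop:eval} to this marginal with $\gamma=\epsilon/(3n)$ and failure probability $\delta/n$, obtaining $F_t$ and $E_t$. For a prefix $x\in\{0,1\}^{t-1}$ and a bit $b$, define
\[
\hat P(b\mid x)=\frac{F_t(x,b)_+}{F_t(x,0)_++F_t(x,1)_+},
\]
where $r_+=\max(r,0)$, and use $1/2$ if the denominator vanishes. These conditionals define a distribution $\hat P$ that can be evaluated and sampled in polynomial time.

Fix $x$. Let $p=(P(x,b))_b$ and $q=(F_t(x,b)_+)_b$. Rescaling $q$ to have total mass $P(x)$ moves it by at most $\|q-p\|_1$ in $\ell_1$. Hence
\[
P(x)\,\Dtv{\hat P(\cdot\mid x)}{P(X_t\mid x)}\ \le\ \|q-p\|_1\ \le\ \sum_b|F_t(x,b)-P(x,b)| ,
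\]
and this also holds when $q=0$. The prefixes with neither extension in $E_t$ thus contribute at most $\gamma$ in total. The other prefixes have $P$-probability at most $2\gamma$, because the last bit is uniform under $\pi$. Coupling the two distributions one variable at a time gives
\[
\Dtv{\hat P}{P}\ \le\ \sum_{t=1}^n\ \sum_{x\in\{0,1\}^{t-1}}P(x)\,\Dtv{\hat P(\cdot\mid x)}{P(X_t\mid x)}\ \le\ 3n\gamma=\epsilon .
\]
Since $n\le S$, the running time is as claimed.
\end{proof}

\section{Relaxing Structural Assumptions}\label{sec:relax}
Theorem~\ref{thm:main} applies to any model that can be rewritten as a tree without knowing its parameters. We give two examples.

A \emph{latent tree model} is a Markov model on a tree of hidden variables, in which each $X_i$ is emitted by one hidden variable. Markov chains and hidden Markov models are special cases.

\begin{corollary}[Mixtures over Different Trees]\label{cor:mix}
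Suppose $P$ is a mixture of $k$ latent tree models, each with at most $m$ hidden variables of at most $q$ states. The $k$ trees, including the positions of the $X_i$, are given and may all differ. Then $P$ can be learned from conditional queries, as in Theorem~\ref{thm:main}, in time polynomial in $k$, $n$, $m$, $q^{1+\log_2m}$, $1/\epsilon$, and $\log(1/\delta)$. This is polynomial time for every constant $q$.
\end{corollary}
\begin{proof}
In each tree, choose a hidden variable whose removal leaves components of at most half the size. Sum over its states. Given its state, multiply its emissions by the functions of the components, and recurse on each component with the states of its neighbors fixed. Constant factors are absorbed into the weights. The recursion has depth at most $1+\log_2m$. Adding a sum over the $k$ models gives a tree-shaped structure of size $O(k(n+m)q^{1+\log_2m})$ that does not depend on the parameters.
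\end{proof}

Next we drop the tree assumption entirely, using the conversion of circuits to formulas due to \citet{hyafil1979}. See \citet{yin2024} for this conversion in the context of PCs.

\begin{corollary}[All Decomposable PCs]\label{cor:dag}
Let $\G$ be any given smooth and decomposable structure of size $S$ over $n\ge2$ Boolean variables. Every $P\in\C_\G$ can be learned from conditional queries, to total variation distance $\epsilon$ with probability $1-\delta$, in time $S^{O(\log n)}\poly(1/\epsilon,\log(1/\delta))$.
\end{corollary}
\begin{proof}
Make all products binary, which keeps the size $O(S)$. Consider a circuit $f$ on $m\ge2$ variables. Descend from the root, taking any child of a sum and the child of larger scope of a product, with ties broken in a fixed way. Stop at the first node $v$ with $|\phi(v)|\le2m/3$. Then $|\phi(v)|>m/3$. Grouping these paths by their last node gives
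\[
f=\sum_v o_v\otimes f_v,
\]
where $f_v$ is the function computed at $v$, and $o_v$ sums, over the paths ending at $v$, the product of the weights on the path and the off-path children of its product nodes.

A circuit for $o_v$ is obtained by keeping only these paths and the subcircuits of those off-path children, and replacing $v$ by $1$. It is smooth and decomposable and no larger than the original. Both $o_v$ and $f_v$ have at most $2m/3$ variables. We recurse until a single variable remains, where any nonnegative function is a weighted sum of two indicators. The result is a tree-shaped structure of size $S^{O(\log n)}$ that depends only on $\G$. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}
We have shown that every tree-shaped PC of known structure over Boolean variables can be learned, improperly and in the realizable setting, in polynomial time from conditional queries. Assuming that parity with noise is hard, this is impossible from independent samples alone. The learner needs neither determinism nor a variable decomposition shared by all branches. It relies on the fact that the loss at a product node can be charged to the information gained by conditioning on one of its factors.

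Several questions remain. The degree of our polynomial is large, and we have not tried to make the algorithm practical. We do not know whether prefix queries suffice for a polynomial bound, or whether the bound survives when the structure is unknown or misspecified. Lastly, Theorem~\ref{thm:main} and the theorem of \citet{liu2024} cover different classes, since our conversion of a hidden Markov model with many states into a tree is only quasi-polynomial. A polynomial-time learner for all decomposable PCs would cover both tree-shaped PCs and these models.

\appendix
\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:table}}
Let $\tau=\xi/(2n)$. Consider a table with one entry for each partial assignment $z$ and each variable $X_i$ not assigned by $z$. The entry stores the empirical distribution $\hat p$ of $X_i$ over $O((n+\log(1/\delta))/\tau^2)$ queries with evidence $z$. There are at most $n3^n$ entries. By Hoeffding's inequality and a union bound, with probability $1-\delta$ every entry with $P(z)>0$ is accurate to within $\tau$. We fill an entry when it is first needed and store it, which is equivalent in distribution to filling the whole table in advance.

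Define $\TP(X_A\mid z)$ by generating the variables of $A$ in increasing order. Each takes the value $b$ with probability $(\hat p(b)+\tau)/(1+2\tau)$, using the entry for $z$ together with the values generated so far. Evaluation and sampling each use at most $n$ entries. On the accuracy event, along any assignment of positive probability, each factor is at least the true conditional probability divided by $1+2\tau$. Finally, $(1+2\tau)^{-n}\ge1-2n\tau=1-\xi$. \qed

\subsection{Proof of Lemma~\ref{lem:brent}}
Make every internal node binary, and let $s$ be the number of leaves. If $s=1$ we are done. Otherwise, descend from the root, always to a child with the most leaves, until reaching a node $v$ with at most $2s/3$ leaves. It has more than $s/3$ leaves. Let $w$ be the product of the sum weights on the path to $v$, and let $O$ be the product of the off-path children of the product nodes on this path. Then
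\[
P=w\,(O\otimes P_v)+(1-w)\,P',
\]
where $(1-w)P'$ is the function computed when $v$ is replaced by zero.

A structure for $P'$ is obtained by deleting the lowest sum edge on the path together with the subtree below it. If the path has no sum node, then $w=1$ and we omit $P'$. If it has no product node, we omit $O$. Each of $O$, $P_v$, and $P'$ has a smooth and decomposable tree structure with at most $2s/3$ leaves, and these structures do not depend on the parameters. We recurse on all three. Each step adds at most two to the height, and the recursion has depth at most $\log_{3/2}s$. The total size and running time are polynomial in $S$. \qed

\subsection{Proof of Lemma~\ref{lem:regress}}
If $m=0$, take $\psi=0$. Otherwise write $H_c=\sum_ic_ig_i/\mu$ and $\psi_c=\clip_{L_0}(H_c)$. Let $\Phi(t)=\int_0^t\clip_{L_0}(r)\,dr$, and define
\[
J(c)=\E_\mu\big[\Phi(H_c)-RH_c\big]+\frac{\zeta^2}{2}|c|^2,\qquad\text{so that}\qquad
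\frac{\partial J}{\partial c_i}=\zeta^2c_i-\ip{R-\psi_c}{g_i}.
\]
The function $J$ is $\zeta^2$-strongly convex and $(mM^2+\zeta^2)$-smooth. Let $c^*$ be its minimizer, and write $H^*$ and $\psi^*$ for the corresponding functions. Then $\ip{R-\psi^*}{g_i}=\zeta^2c_i^*$ for all $i$.

Since $|R|\le L_0$, we have $(R-\psi^*)(H^*-\psi^*)\le0$ pointwise. Also $(R-\psi^*)\psi^*\le R^2/4$ pointwise. Therefore
\[
0\ \le\ \zeta^2|c^*|^2=\E_\mu[(R-\psi^*)H^*]\ \le\ \E_\mu[(R-\psi^*)\psi^*]\ \le\ \tfrac14 .
\]
So at $c^*$ the vector $(\ip{R-\psi^*}{g_i})_i=\zeta^2c^*$ has norm at most $\zeta/2$, and the expectation in (b) is nonnegative.

Suppose $|c-c^*|\le\kappa:=\zeta/(3mM^2L_0)$. Then $|\psi_c-\psi^*|\le\sqrt mM\kappa$ pointwise. This changes the vector in (a) by at most $mM^2\kappa\le\zeta/3$ in norm, and the expectation in (b) by at most $3L_0\sqrt mM\kappa\le\zeta$. Hence $c$ satisfies (a) and (b). Property (c) follows from (b), since $\|\psi\|_\mu^2+\|R'\|_\mu^2=\|R\|_\mu^2-2\E_\mu[R'\psi]\le1+2\zeta$.

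To find such a $c$, run gradient descent from zero with step size $1/(mM^2+\zeta^2)$. An exact step multiplies the distance to $c^*$ by at most $1-\zeta^2/(mM^2+\zeta^2)$, and the initial distance is at most $1/(2\zeta)$. If every gradient is computed with error at most $\zeta^2\kappa/2$, the distance falls below $\kappa$ after polynomially many steps. Each $\ip{R-\psi_c}{g_i}$ is the $\mu$-expectation of a function bounded by $2L_0M$. By Hoeffding's inequality, polynomially many fresh samples per step achieve this accuracy in all steps with probability $1-\delta'$. \qed

\end{document}
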